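# Shiryaev's Rule with a Delay Timer Is Nearly Optimal for Hidden Markov Models That Forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian quickest change detection for finite-state hidden Markov models (HMMs) with a geometric change time of parameter $\rho$. We assume that the pre- and post-change chains mix, and that their filters forget, exponentially on a time scale $t$. We prove that one threshold on Shiryaev's posterior, followed by a randomised confirmation timer, comes within $O(t\log^2(2/\rho))$ samples of the exactly optimal average delay. The bound is non-asymptotic, holds at every false alarm level, and has an absolute constant. The timer cannot be omitted: Shiryaev's rule itself, which has been claimed to be exactly optimal for HMMs, can lose order $1/\rho$ samples. In the same example, every rule that sees only the posterior loses order $t\log(1/(\rho t))$ samples.

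## 1. Introduction

In quickest change detection (QCD), an observer must announce a change in the law of a data stream soon after it happens, while rarely announcing one too early. For independent and identically distributed data and a geometric change time, Shiryaev [1] showed that it is optimal to stop when the posterior probability of no change falls below a threshold. This paper asks how much of that result survives for HMMs.

For dependent data, the known optimal rules use more than this one posterior. Their thresholds depend on the current state for Markov chains [2] and on the filter for HMMs [3]. They can be approximated by dynamic programming on the simplex of posteriors [4], at a cost that grows exponentially with the number of states. Simulation schemes for general stopping problems [5] and reinforcement learning [6] offer other approximations. For Shiryaev's rule, the established guarantee is first-order optimality for a fixed model as the false alarm probability tends to zero [7], [8]. This does not bound the number of samples lost at a given false alarm level.

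Ford, James and Molloy [9] wrote the problem as one augmented HMM. They asserted that its value function depends only on the no-change posterior, and deduced that Shiryaev's rule is exactly optimal. The proof of their Lemma 2 applies, at a stopping time, an identity that holds only at deterministic times, and Section 4 gives a counterexample to their theorem. We show that an averaged form of their idea is nevertheless true when the model forgets its past, and that it leads to an almost optimal scalar rule.

The rule waits for a threshold crossing to be confirmed. Such delay timers are common in alarm engineering [10], and have been used with HMM posteriors without an optimality claim [11]. Write $t$ for the time scale on which both hidden chains mix and both filters forget (Assumption 1). The contributions are as follows.

- At every false alarm level, a confirmed threshold rule is within $Ct\ln^2(2/\rho)$ samples of the least average delay of any rule. The constant $C$ is absolute, and no condition on information numbers or moments is needed.
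- Suppose that $k$ samples suffice to tell the two regimes apart, and that the threshold $h$ satisfies $h\le1/2$ and $h\ln(1/\rho)\le1$. Then the bound improves to $Ct\ln^2(2k)$, which depends on neither the prior nor the threshold.
- In an explicit family of models, Shiryaev's rule loses order $1/\rho$ samples, and every rule based on the posterior alone loses order $t\ln(1/(\rho t))$. For $\rho\le t^{-2}$, the first bound is therefore sharp for such rules up to one logarithmic factor.

To our knowledge, these are the first non-asymptotic bounds for HMMs that compare a rule based on Shiryaev's statistic with the exact optimum in terms of the memory of the model.

## 2. Bayesian HMM QCD

### 2.1 State and Observation Process

We use the model of [9]. The change time has law $P(\nu=k)=\rho\beta^{k-1}$ for $k\ge1$, where $0<\rho<1$ and $\beta=1-\rho$. The hidden state starts with a known law on $N_b$ pre-change states and moves according to $A_b$. At time $\nu$ it jumps, according to $A_\nu$, to one of $N_a$ post-change states. Afterwards it moves according to $A_a$. All three matrices are column stochastic. Given the hidden path, the observations $y_1,y_2,\dots$ are independent, and the density of $y_k$ is determined by the state at time $k$.

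As in [9, Lemma 1], this is a single HMM with state $Z_k$, with $N=N_b+N_a$ states and transition matrix
$$
A=\begin{bmatrix}\beta A_b&0\\ \rho A_\nu&A_a\end{bmatrix}.
$$
Let $B(y_k)$ be its diagonal matrix of observation densities. For a word $y=(y_1,\dots,y_k)$, put
$$
T(y)=B(y_k)A\cdots B(y_1)A,\qquad\text{so that}\quad\int T(y)\,dy=A^k .
$$
Define $T_b(y)$ and $T_a(y)$ in the same way for the pre- and post-change HMMs on their own.

We write $|\cdot|$ for the $\ell^1$ norm. For a vector $q=(u,w)\ge0$, split into its pre- and post-change blocks, put $M(q)=|u|$ and $\Pi(q)=|w|$. The posterior law of $Z_k$ is
$$
\hat Z_k=\frac{B(y_k)A\hat Z_{k-1}}{|B(y_k)A\hat Z_{k-1}|},
$$
and $M_k=M(\hat Z_k)$ is the no-change posterior. Since $M_k/\beta^k$ is a martingale, $M_k$ is a supermartingale that tends to zero almost surely.

### 2.2 Performance Criteria

A *rule* is a stopping time of the observations, possibly using independent randomisation. Put
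$$
\mathrm{PFA}(\tau)=P(\tau<\nu),\qquad D(\tau)=E(\tau-\nu)^+ .
$$
The constrained problem is to attain
$$
D^*(\alpha)=\inf\{D(\tau):\mathrm{PFA}(\tau)\le\alpha\}.
$$
The Bayes problem is to minimise $J(\tau)=\mathrm{PFA}(\tau)+cD(\tau)$ for a given $c>0$, and we write $J^*$ for the infimum. Shiryaev's rule is $\inf\{k\ge1:M_k\le h\}$.

We also start the chain from other vectors $q\ge0$, setting $\nu=0$ for post-change initial states. The resulting quantities $\mathrm{PFA}_q$ and $D_q$ are linear in $q$. Stopping at time zero is allowed. The letter $C$ denotes absolute constants that may change from line to line.

### 2.3 Two Time Scales

**Assumption 1 (memory $t$).** There is an integer $t\ge1$ with the following property. For each regime $\circ\in\{b,a\}$ and each integer $r\ge1$, there are probability vectors $\mu_\circ$ and $\hat x_\circ(y)$, the latter a measurable function of words of length $rt$, such that every probability vector $x$ satisfies
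$$
|A_\circ^{rt}x-\mu_\circ|\le2^{-r},\qquad
\int\Big|\,T_\circ(y)x-|T_\circ(y)x|\,\hat x_\circ(y)\Big|\,dy\le2^{-r}.
$$

The second inequality says that the filter forgets its initial law in mean. Each regime is examined only under its own law, and nothing is assumed about $A_\nu$.

A number $\ell\in[1,1/\rho]$ is a *halving time at level $h$* if, for every probability vector $z$ with $M(z)\le h$, some rule $\sigma$ satisfies
$$
\mathrm{PFA}_z(\sigma)\le M(z)/2,\qquad D_z(\sigma)\le\ell .
$$
Waiting $\lfloor1/\rho\rfloor$ steps shows that $1/\rho$ is a halving time at every level.

**Lemma 1.**

(a) Suppose that in each of $A_b$ and $A_a$, any two columns are at total variation distance at most $\kappa<1$. Then Assumption 1 holds with $t=\lceil\ln(8\ln N)/(1-\kappa)\rceil$, for arbitrary observation densities.

(b) If $A_b$ and $A_a$ are primitive and the observation densities are everywhere positive, then Assumption 1 holds for some $t$.

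(c) Suppose that a test based on $k$ consecutive observations identifies the regime with error probability at most $1/3$, from every initial state of either HMM. Then there is a halving time at level $h$ with $\ell\le Ck(1+h\ln(1/\rho))$.

*Proof.* In (a) and (b), let $\mu_\circ$ be the stationary law and $\hat x_\circ$ the filter started from the uniform law.

(a) We have $\kappa^t\le1/(8\ln N)$, so $|A_\circ^{rt}x-\mu_\circ|\le2\kappa^{rt}\le2^{-r}$. The relative entropy of the true filter with respect to $\hat x_\circ$ starts at no more than $\ln N$. Each prediction step multiplies it by at most $\kappa$ [12]. By the chain rule, each correction step does not increase its mean, as in [13]. Pinsker's inequality bounds the second quantity by $(2\kappa^{rt}\ln N)^{1/2}\le2^{-r}$.

(b) This is the usual Birkhoff argument; see [14], [15]. Birkhoff's contraction coefficient is submultiplicative and is less than one for a positive matrix. A constant multiple of it bounds the distance between any two normalised images. If $A_\circ^j>0$, then the coefficient of $T_\circ(y_1,\dots,y_j)$ has mean less than one from each of the finitely many initial states. By the Markov property, its mean decays geometrically with the length of the word. The chain itself mixes geometrically because it is primitive.

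(c) Apply the test to successive blocks and call the outcomes votes. Within one regime, Hoeffding's inequality shows that at least half of $i$ votes are wrong with probability at most $e^{-i/18}$. Fix $i_0$ with $\sum_{i\ge i_0}e^{-i/18}\le1/4$.

Let $\sigma_1$ stop at the first $i\ge i_0$ for which at least half of the first $i$ votes indicate a change. From a post-change state its mean is at most $Ck$. Let $\sigma_2$ group the votes in batches of $j=\lceil18\ln(4/\rho)\rceil$, and stop after the first batch in which at least half indicate a change. Its delay is at most $3jk$. Each of these rules has $\mathrm{PFA}_z\le M(z)/4$. Hence $\sigma_1\wedge\sigma_2$ has $\mathrm{PFA}_z\le M(z)/2$ and $D_z\le Ck+3hjk$. ∎

## 3. Main Result

We first define the rule. Four lemmas then show that stopping at a confirmed crossing costs little on average, and the main theorem follows. Assumption 1 is in force throughout.

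### 3.1 The Confirmed Threshold Rule

Fix $h\in(0,1)$ and a halving time $\ell$ at level $h$. Put
$$
\Gamma=\min\Big\{\frac{\ell}{1-h},\frac1\rho\Big\},\qquad
L=\max\{2,\lceil2\log_2\Gamma\rceil\},\qquad n=tL,\qquad m=4nL. \tag{1}
$$
We also write $H=(1-h)/h$ and $\varepsilon=2^{-L}$. Note that $\ell\le\Gamma\le2^{L/2}$.

**Rule $\tau_h$.** Inspect $M_k$ at the times $4n,8n,12n,\dots$. Call an inspection a *hit* if $M_k\le h$. At the $r$th consecutive hit, stop with probability $2^{r-L}$.

The rule needs only the usual filter, a counter and coin tosses. It stops at the $L$th consecutive hit at the latest, so it is almost surely finite. It satisfies $\mathrm{PFA}(\tau_h)\le h$. We write $\tau_h^-$ for the variant in which a hit means $M_k<h$.

### 3.2 The Value Function

Charge $\lambda>0$ samples for a false alarm. For $q\ge0$, define
$$
V(q)=\inf_\sigma\{\lambda\,\mathrm{PFA}_q(\sigma)+D_q(\sigma)\},\qquad G(q)=\lambda M(q)-V(q).
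$$
Thus $G$ is the loss incurred by stopping at once. The function $V$ is concave, positively homogeneous and nondecreasing in each coordinate, and $0\le V\le\lambda M$. Hence $G$ is convex and does not increase when post-change mass is added.

Bellman's equation [1] reads
$$
V(q)=\min\Big\{\lambda M(q),\ \Pi(q)+\int V(T(y_1)q)\,dy_1\Big\}. \tag{2}
$$
Iterating it, and then using that $V$ is an infimum of linear functions, we obtain for words of length $k$
$$
V(q)\le k|q|+\int V(T(y)q)\,dy\le k|q|+V(A^kq). \tag{3}
$$

Let $\underline G(x)$ be the infimum of $G(z)$ over probability vectors with $M(z)=x$. We call $h$ and $\lambda$ *matched* if
$$
\underline G(h)\le2m\quad\text{and}\quad\lambda\rho\le2H,\quad\text{with equality in at least one.} \tag{4}
$$

**Lemma 2.** For fixed $m$, every $h\in(0,1)$ is matched to some $\lambda>0$, and every $\lambda>0$ to some $h\in(0,1)$. With the parameters (1), a matched pair satisfies
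$$
\lambda h\le6m\ell,\qquad\lambda/H\le6m\Gamma. \tag{5}
$$

*Proof.* For fixed $h$, the quantity $\underline G(h)$ is Lipschitz in $\lambda$ and vanishes at $\lambda=0$. Increase $\lambda$ until one inequality in (4) becomes an equality. For fixed $\lambda$, the function $\underline G$ is convex with $0\le\underline G(x)\le\lambda x$, so it is continuous on $[0,1)$. Increase $h$ from zero in the same way.

The halving rule gives $\underline G(h)\ge\lambda h/2-\ell$, so $\lambda h\le4m+2\ell\le6m\ell$. Therefore $\lambda/H$ is at most both $6m\ell/(1-h)$ and $2/\rho$. ∎

From now on $h$ and $\lambda$ are matched. For a signed vector $r=(u,w)$, put
$$
\|r\|=|u|/h+|w| .
$$
Mass only leaves the pre-change block, so $\int\|T(y)r\|\,dy\le\|r\|$. A probability vector with $M(z)\le h$ has $\|z\|\le2$.

Let $K=2\lambda h+2L\ell$. By (5) we have $K\le13m\ell$, and hence
$$
\varepsilon\lambda h\le\varepsilon K\le52\,nL\,2^{-L/2}\le Cn. \tag{6}
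$$

**Lemma 3.** For $q,q'\ge0$, both $|V(q)-V(q')|$ and $|G(q)-G(q')|$ are at most
$$
K\big(2\|q-q'\|+\varepsilon\|q\|\big).
$$

*Proof.* Take any $p\ge0$. Adding post-change mass $HM(p)$ gives a vector of total mass $\|p\|$ whose pre-change fraction is at most $h$. So some rule has $\mathrm{PFA}_p\le M(p)/2$ and $D_p\le\ell\|p\|$. Let $p'$ be the unconditional distribution of the state when this rule stops. Then $M(p')\le M(p)/2$ and $\|p'\|\le\|p\|$. Apply the rule for $p'$ to the subsequent observations, and repeat. After $2L$ stages, the strong Markov property gives a rule with
$$
\mathrm{PFA}_p\le\varepsilon^2M(p),\qquad D_p\le2L\ell\|p\| .
$$

Let $\sigma'$ be this rule for $p=r+\varepsilon q$, where $r=(q-q')^+$. Then
$$
\mathrm{PFA}_q(\sigma')\le2\varepsilon M(q),\qquad D_r(\sigma')\le2L\ell(\|r\|+\varepsilon\|q\|).
$$
Since $q\le q'+r$, every rule $\sigma$ satisfies
$$
\begin{aligned}
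\mathrm{PFA}_q(\sigma\wedge\sigma')&\le\mathrm{PFA}_{q'}(\sigma)+M(r)+2\varepsilon M(q),\\
D_q(\sigma\wedge\sigma')&\le D_{q'}(\sigma)+D_r(\sigma').
\end{aligned}
$$
Consequently
$$
V(q)-V(q')\le(\lambda h+2L\ell)\|q-q'\|+\varepsilon K\|q\|.
$$
Exchange $q$ and $q'$, and use $\|q'\|\le\|q\|+\|q-q'\|$. For $G$, use also $\lambda|M(q)-M(q')|\le\lambda h\|q-q'\|$. ∎

### 3.3 A Two-Dimensional Representation

After $2n$ steps, the augmented filter remembers essentially two numbers about its starting point.

**Lemma 4.**

(a) For words $y$ of length $2n$ there are nonnegative matrices $\tilde T(y)$ with the following properties. The matrix $\tilde T(y)$ maps nonnegative vectors into a cone $\mathcal C(y)$ spanned by a vector $q_b(y)\ge0$ and a post-change probability vector $q_a(y)$. For $q\ge0$,
$$
\int\|T(y)q-\tilde T(y)q\|\,dy\le2\varepsilon\|q\|,
$$
$$
\int|\tilde T(y)q|\,dy=|q|,\qquad\int M(\tilde T(y)q)\,dy=\beta^{2n}M(q).
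$$

(b) There are probability vectors $z_b,z_a$ with $M(z_b)=\beta^{2n}$ and $M(z_a)=0$ such that, for $q\ge0$,
$$
\|A^{2n}q-M(q)z_b-\Pi(q)z_a\|\le2\varepsilon\|q\| .
$$

*Proof.* Use Assumption 1 with $r=L$. Split $y=(y',y'')$ into halves, and for $q=(u,w)$ write $T(y')q=(u',w')$. Thus $u'=\beta^nT_b(y')u$. Define
$$
q_b(y)=T(y'')(\hat x_b(y'),0),\qquad q_a(y)=(0,\hat x_a(y'')),
$$
$$
\tilde T(y)q=|u'|\,q_b(y)+|T_a(y'')w'|\,q_a(y).
$$
This is linear in $q\ge0$. The two identities follow by integrating over $y''$ and then over $y'$. The difference $T(y)q-\tilde T(y)q$ equals
$$
T(y'')\big(u'-|u'|\hat x_b(y'),\,0\big)+\big(0,\ T_a(y'')w'-|T_a(y'')w'|\hat x_a(y'')\big).
$$
The integrated norms of these two terms are at most $\varepsilon|u|/h$ and $\varepsilon|q|$. This proves (a).

For (b), make the same two replacements with $\mu_b$ and $\mu_a$ and without observations. This gives $z_a=(0,\mu_a)$ and $z_b=\beta^nA^n(\mu_b,0)+(1-\beta^n)z_a$. ∎

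### 3.4 The Loss at a Repeated Hit

The loss $G$ can be of order $1/\rho$ at a posterior that has crossed the threshold. The next lemma shows that its mean at the following hit is only $O(m)$. It takes the place of [9, Lemma 2].

**Lemma 5.** For every probability vector $z$ with $M(z)\le h$,
$$
E_z\big[G(\hat Z_{4n});\,M_{4n}\le h\big]\le Cm .
$$

*Proof.* **Step 1: a scalar value function.** For $\phi\ge0$, put
$$
F(\phi)=V(z_b+\phi z_a),\qquad\psi(\phi)=\lambda-F(\phi)\ge0 .
$$
The function $F$ is concave, nonnegative and nondecreasing. Its right derivative therefore satisfies $0\le\phi F'(\phi)\le F(\phi)$ for $\phi>0$.

By (3) and Lemmas 3 and 4(b), together with (6), there is an absolute constant $C_1$ such that
$$
V(q)\le M(q)\,F\big(\Pi(q)/M(q)\big)+C_1n\|q\|\qquad\text{whenever }M(q)>0. \tag{7}
$$
Applied to probability vectors with $M(q)=h$, this gives $\underline G(h)\ge h\psi(H)-2C_1n$. By (4),
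$$
\psi(H)\le Cm/h. \tag{8}
$$

Truncating any rule at time $k$ gives $F(\phi)\le F(0)+\phi k+\lambda\beta^k$. For $0<\phi\le H$, take $k=\lceil\rho^{-1}\ln(2H/\phi)\rceil$. Concavity and $\lambda\rho\le2H$ then give
$$
\rho F'(\phi)\le\rho\,\frac{F(\phi)-F(0)}{\phi}\le3+\ln(H/\phi). \tag{9}
$$

**Step 2: inequality (7) is nearly an equality on average.** On words of length $2n$, define the measure
$$
Q(dy)=M(\tilde T(y)z_b)\,dy .
$$
Its total mass is $1-\delta$, where $\delta=1-\beta^{4n}\le4n\rho$. Define, $Q$-almost everywhere,
$$
\omega(y)=\frac{\Pi(\tilde T(y)z_b)}{M(\tilde T(y)z_b)},\qquad
\Lambda(y)=\frac{|\tilde T(y)z_a|}{M(\tilde T(y)z_b)} .
$$
Then $\int\omega\,dQ\le\delta$ and $\int\Lambda\,dQ\le1$.

Let $0<\phi\le H$. The vector $q_\phi=\tilde T(y)(z_b+\phi z_a)$ has pre-change mass $M(\tilde T(y)z_b)$ and odds $\Pi(q_\phi)/M(q_\phi)=\omega+\phi\Lambda$. Put
$$
v_\phi=V(q_\phi)/M(q_\phi),\qquad g_\phi=\lambda-v_\phi\ge0 .
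$$
Note that $\|z_b+\phi z_a\|\le2/h$, and that $V$ vanishes where $M$ does. So (3), Lemma 3 and Lemma 4(a) give
$$
\int v_\phi\,dQ\ge F(\phi)-Cn/h. \tag{10}
$$

In the other direction, (7) and concavity give the pointwise bound
$$
v_\phi\le U_\phi:=F(\phi)+F'(\phi)(\omega+\phi\Lambda-\phi)+C_1n\big(h^{-1}+\omega+\phi\Lambda\big).
$$
Its right side satisfies
$$
\begin{aligned}
\int U_\phi\,dQ&\le(1-\delta)F(\phi)+\delta(1+\phi)F'(\phi)+2C_1n/h\\
&\le F(\phi)+\delta F'(\phi)+2C_1n/h .
\end{aligned}
$$
By (9) and (10), the nonnegative function $U_\phi-v_\phi$ therefore has integral at most
$$
\eta(\phi):=C_2\,n\big(h^{-1}+\ln(H/\phi)\big),
$$
where $C_2$ is absolute.

Put $\xi=\Lambda-1+\omega/H$. Since $\phi\le H$, we have $\omega+\phi\Lambda-\phi\ge\phi\xi$. Restricting the integral to a measurable set $\mathcal E$ of words gives
$$
\int_{\mathcal E}\big(g_\phi+\phi F'(\phi)\,\xi\big)\,dQ\le Q(\mathcal E)\,\psi(\phi)+\eta(\phi). \tag{11}
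$$

**Step 3: the worst posterior beyond the threshold.** Define
$$
\bar g(y)=\sup\big\{G(q)/M(q):\ q\in\mathcal C(y),\ M(q)>0,\ \Pi(q)\ge HM(q)\big\}\in[0,\lambda],
$$
with $\sup\emptyset=0$. We claim that
$$
\int\bar g\,dQ\le Cm/h. \tag{12}
$$

Two points of $\mathcal C(y)$ with $M=1$ differ by a multiple of $q_a(y)$. Hence $G/M$ is a nonincreasing function of the odds on $\mathcal C(y)$. It follows that $\bar g\le g_\phi$ whenever $\omega+\phi\Lambda\le H$.

For $s>0$ put $\phi_s=H/(1+2s)$. The identity
$$
\omega+\phi\Lambda=\phi(1+\xi)+(1-\phi/H)\,\omega
$$
shows that
$$
\bar g\le g_{\phi_s}\qquad\text{on }\{\omega\le H/2,\ \xi\le s\}. \tag{13}
$$
We split the words into three groups.

*Extreme words.* Markov's inequality gives $Q(\omega>H/2)\le8n\rho/H$ and
$$
Q(\omega\le H/2,\ \xi>2^L)\le Q(\Lambda>2^L)\le\varepsilon .
$$
By (4) and (6), these words contribute at most $16n+\varepsilon\lambda\le Cn/h$ to (12).

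*Words with $\omega\le H/2$ and $\xi\le\varepsilon$.* By (13) and (10), they contribute at most $\psi(\phi_\varepsilon)+Cn/h$. Concavity gives $F(\phi_\varepsilon)\ge F(H)/(1+2\varepsilon)$. Thus $\psi(\phi_\varepsilon)\le\psi(H)+2\varepsilon\lambda\le Cm/h$.

*The remaining words.* Consider a class
$$
\mathcal E=\{\omega\le H/2,\ s<\xi\le s'\},\qquad 0<s<s',
$$
and put $W(\phi)=Q(\mathcal E)\psi(\phi)+\eta(\phi_{s'})$. Both terms on the left of (11) are nonnegative on $\mathcal E$. Keeping only the second gives
$$
-s\phi\,W'(\phi)\le W(\phi)\qquad(\phi_{s'}\le\phi\le H).
$$
Integration yields $W(\phi_{s'})\le(1+2s')^{1/s}W(H)$. Keeping only the first term of (11), and using (13), we obtain
$$
\int_{\mathcal E}\bar g\,dQ\le W(\phi_{s'})\le(1+2s')^{1/s}\Big[Q(\mathcal E)\psi(H)+C_2n\big(h^{-1}+\ln(1+2s')\big)\Big].
$$

Take the classes with successive endpoints
$$
2^{-L},\ 2^{-L+1},\ \dots,\ 2^{\lceil\log_2L\rceil},\quad\text{and then }2^L .
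$$
There are at most $2L$ classes. In each of them $(1+2s')^{1/s}\le e^4$. The numbers $\ln(1+2s')$ sum to at most $CL$, since they are bounded by $2s'$ in the dyadic classes and by $L+2$ in the last one. The total contribution is therefore at most $e^4\psi(H)+CnL/h$. Together with (8), this proves (12).

**Step 4: return to the true filter.** Let $x$ and $y$ be the first and last $2n$ observations. Put
$$
q=T(y)T(x)z,\qquad\tilde q=\tilde T(y)T(x)z .
$$
By homogeneity, the expectation in the lemma is the integral of $G(q)$ over the set $\{\Pi(q)\ge HM(q)\}$. On this set let
$$
q^+=\tilde q+\big(HM(\tilde q)-\Pi(\tilde q)\big)^+q_a(y).
$$
Because $H\le1/h$, the added mass is at most $\|q-\tilde q\|$. Also $G(q^+)\le M(\tilde q)\bar g(y)$. Lemma 3 gives
$$
G(q)\le M(\tilde q)\,\bar g(y)+K\big(4\|q-\tilde q\|+\varepsilon\|q\|\big).
$$
Integrating over $x$ and $y$, we bound the expectation by
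$$
\int M\big(\tilde T(y)A^{2n}z\big)\,\bar g(y)\,dy+9\varepsilon K\|z\| .
$$
By Lemma 4, replacing $A^{2n}z$ by $M(z)z_b+\Pi(z)z_a$ changes the integral by at most $2\varepsilon\lambda h\|z\|$. The integral then becomes $M(z)\int\bar g\,dQ$. Since $M(z)\le h$ and $\|z\|\le2$, the lemma follows from (12) and (6). ∎

### 3.5 Near Optimality of the Rule

**Theorem 1.** There is an absolute constant $C$ such that the following statements hold under Assumption 1.

(i) For every $h\in(0,1)$ and every halving time $\ell$ at level $h$, the rule with parameters (1) satisfies
$$
D(\tau_h)\le D^*\big(\mathrm{PFA}(\tau_h)\big)+Ct\ln^2(2\Gamma).
$$

(ii) Take $\ell=1/\rho$. For every $c>0$ there is a threshold $h$ such that
$$
J(\tau_h)\le J^*+C\,c\,t\ln^2(2/\rho).
$$

(iii) Take $\ell=1/\rho$. For every $\alpha\in(0,1)$ there are a threshold $h$ and a mixture $\tau$ of $\tau_h$ and $\tau_h^-$ such that
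$$
\mathrm{PFA}(\tau)\le\alpha,\qquad D(\tau)\le D^*(\alpha)+Ct\ln^2(2/\rho).
$$

*Proof.* Let $h$ and $\lambda$ be matched, and let $\tau$ be $\tau_h$ or $\tau_h^-$. We show that
$$
\lambda\,\mathrm{PFA}(\tau)+D(\tau)\le V(\hat Z_0)+Cm. \tag{14}
$$

**Step 1: decomposition of the excess cost.** The loss incurred by continuing for one step is
$$
S(z)=\Pi(z)+E_zV(\hat Z_1)-V(z).
$$
By (2), $S$ vanishes outside the optimal stopping set $\mathcal R=\{G=0\}$. On that set,
$$
0\le S(z)\le\Pi(z)-\lambda\rho M(z). \tag{15}
$$
The process $V(\hat Z_k)+\sum_{j<k}(\Pi-S)(\hat Z_j)$ is a martingale. Apply optional stopping at $\tau\wedge k$ and let $k\to\infty$, using bounded and monotone convergence. This gives the standard identity
$$
\lambda\,\mathrm{PFA}(\tau)+D(\tau)=V(\hat Z_0)+E\sum_{k<\tau}S(\hat Z_k)+E\,G(\hat Z_\tau). \tag{16}
$$

**Step 2: the loss from continuing is at most $3m$.** Let $k_1$ be the first visit of the posterior to $\mathcal R$, and let $k_{i+1}$ be its first visit at or after time $k_i+m$. Every visit lies in some interval $[k_i,k_i+m)$. If $M_j<h$ throughout $[k_i,k_i+m]$, then $L$ consecutive hits occur, and so $\tau\le k_{i+1}$.

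Suppose first that $\underline G(h)=2m$. Then $G(z)\ge2m$ whenever $M(z)\ge h$. Indeed, mixing such a $z$ with a post-change law brings $M$ down to $h$ without increasing $G$. By (2), the process $G(\hat Z_j)-j$ is a supermartingale. Starting in $\mathcal R$, the probability of reaching $\{M\ge h\}$ within $m$ steps is therefore at most $1/2$. Hence $P(k_i<\tau)\le2^{1-i}$. Since $S\le1$, the sum in (16) has mean at most $2m$.

Otherwise $\lambda\rho=2H$, and (15) gives $\Pi\ge2HM$ on $\mathcal R$. Start from $z\in\mathcal R$, and let $\sigma$ be the first time that $M_j\ge h$. Then
$$
P_z(\nu=0,\ \sigma<\infty)\le E_z[1-M_\sigma;\sigma<\infty]\le H\,E_z[M_\sigma;\sigma<\infty]\le HM(z)\le\tfrac12\Pi(z).
$$
So the numbers $a_i=P(\nu\le k_i<\tau)$ satisfy
$$
a_1\le P(\nu\le k_1),\qquad a_{i+1}\le\tfrac12a_i+P(k_i<\nu\le k_{i+1}),
$$
and hence $\sum_ia_i\le2$. Since $S\le\Pi$, the mean of the sum in (16) is at most the expected number of visits to $\mathcal R$ during $[\nu,\tau)$. This is at most $m(1+\sum_ia_i)\le3m$.

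**Step 3: the loss from stopping is at most $Cm$.** Let $r_j$ be the number of consecutive hits ending at inspection $j$. Let $\pi_j=2^{r_j-L}1\{r_j\ge1\}$ be the stopping probability there. Then
$$
E\,G(\hat Z_\tau)=\sum_jE\big[\pi_jG(\hat Z_{4nj});\,\tau\ge4nj\big],\qquad\sum_jE[\pi_j;\,\tau\ge4nj]=1 .
$$
If $r_j\ge2$, then the previous inspection was a hit and $\pi_j=2\pi_{j-1}$. Condition on the history at that inspection and apply Lemma 5. These terms contribute at most
$$
2Cm\sum_{j\ge2}E[\pi_{j-1};\,\tau\ge4n(j-1)]=2Cm .
$$

The terms with $r_j=1$ contribute at most $2\varepsilon\lambda h$ times the expected number of *entries*. An entry is a time $k$ at which $M_k$ satisfies the inequality defining a hit and $M_{k-1}$ does not.

Fix a finite horizon. Let $\Sigma$ be the supremum of the expected number of entries within it, over initial laws with $M(z)\le h$. For such a $z$, let $\sigma$ be its halving rule. At each entry $1-M_k\ge1-h$, so the expected number of entries before $\sigma$ is at most $\ell/(1-h)$. An entry after $\sigma$ requires $M_k\ge h$ for some $k\ge\sigma$. By the maximal inequality, this has probability at most $E_zM_\sigma/h\le1/2$. Restarting at the first such entry gives
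$$
\Sigma\le\frac{\ell}{1-h}+1+\frac12(1+\Sigma).
$$
The expected total number of entries is therefore at most $1+\Sigma\le6\ell/(1-h)$, for every horizon. By (5), the terms with $r_j=1$ contribute at most
$$
12\varepsilon\ell\lambda/H\le72\,\varepsilon m\Gamma^2\le72m .
$$
This proves (14).

**Step 4: conclusions.** Note that $m=4tL^2\le Ct\ln^2(2\Gamma)$.

For (i), choose $\lambda$ matched to $h$. If $\mathrm{PFA}(\sigma)\le\mathrm{PFA}(\tau_h)$, then (14) gives $D(\tau_h)\le D(\sigma)+Cm$.

In (ii) and (iii) we have $\Gamma=1/\rho$, so $m$ does not depend on $h$. For (ii), choose $h$ matched to $\lambda=1/c$ and multiply (14) by $c$.

For (iii), use the same uniform random variables for the coin tosses at all thresholds. Then $\tau_h$ is nonincreasing in $h$. It converges almost surely to $\tau_{h_0}$ as $h\downarrow h_0$, and to $\tau_{h_0}^-$ as $h\uparrow h_0$. Let
$$
h_0=\sup\{h<1:\mathrm{PFA}(\tau_h)\le\alpha\}\ge\alpha .
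$$
If $h_0<1$, then $\mathrm{PFA}(\tau_{h_0}^-)\le\alpha\le\mathrm{PFA}(\tau_{h_0})$. Some mixture of these two rules has false alarm probability exactly $\alpha$. It satisfies (14), and we conclude as in (i). If $h_0=1$, choose $h$ with $2H\le\rho$. The matched $\lambda$ is then at most $1$, so (14) gives $D(\tau_h)\le1+Cm$, while $\mathrm{PFA}(\tau_h)\le\alpha$. ∎

Combining part (i) with Lemma 1(c) gives the following.

**Corollary 1.** Suppose that Assumption 1 and the hypothesis of Lemma 1(c) hold, and let $h\le1/2$. With the halving time of that lemma,
$$
D(\tau_h)-D^*\big(\mathrm{PFA}(\tau_h)\big)\le Ct\ln^2\big(2k\,(1+h\ln(1/\rho))\big).
$$
If also $h\ln(1/\rho)\le1$, the excess delay is at most $Ct\ln^2(2k)$.

## 4. Example

We now construct a model in which some confirmation is unavoidable. Fix an integer $t\ge28$ and $\rho\le1/(2t)$, and put $s=2\rho$ and $\gamma=7/t$.

The pre-change states carry the labels $0,w_1,w_2,R$. The post-change states carry these labels and one more, $\star$. The observation is the label of the current state, and the initial label is $0$. The labels $w_1$ and $w_2$ are warnings. A warning $w_1$ starts a diagnostic test, and $R$ means that the test is running.

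Define an *ordinary move* as follows. From $w_1$ or $R$, go to $R$ with probability $1-\gamma$. Otherwise the test ends, and the next label is $0$ before the change and $\star$ after it. From any other label, go to $0$. The three transition matrices are these:

- Under $A_b$, go to a uniformly chosen warning with probability $\rho/(1-\rho)$, and otherwise make an ordinary move.
- Under $A_\nu$, go to a uniformly chosen warning.
- Under $A_a$, go to $\star$ with probability $s$, and otherwise make an ordinary move.

Within either regime the label determines the state, so the second inequality in Assumption 1 holds with zero error. From every state, the label two steps later is $0$ with probability at least $\gamma/2$. Since $2\lceil3/\gamma\rceil\le t$, the error in the first inequality is at most $2e^{-3r/2}\le2^{-r}$. The model therefore has memory $t$.

**Theorem 2.** In this model $D^*(1/3)\le t/21$, and the following hold.

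(i) Shiryaev's rule, with a fixed or randomly drawn threshold, has $D\ge1/(12\rho)$ whenever $\mathrm{PFA}\le1/3$. For $c=2\rho$, no threshold minimises $J$.

(ii) Let $\tau$ be a rule that depends on the observations only through $M_1,M_2,\dots$. If $\mathrm{PFA}(\tau)\le1/3$, then
$$
D(\tau)\ge D^*(1/3)+\frac{t}{768}\ln\frac1{\rho t}.
$$

*Proof.* From a pre-change state, true and false warnings each have probability $\rho$. No warning follows a post-change state. Hence $M_k=1/2$ at every warning. In the augmented chain an ordinary move has probability $1-s$ from either regime. So $M_k$ stays at $1/2$ until a test ends or $\star$ appears.

The posterior thus falls into four classes:

- $\mathsf{pre}$, where $M=1$;
- $\mathsf{idle}$, where $M=1/2$ and no test is running;
- $\mathsf{test}$, where $M=1/2$ and a test is running;
- $\mathsf{post}$, where $M=0$.

A warning leads to $\mathsf{idle}$ or $\mathsf{test}$ with equal probability. Put $\theta=s+(1-s)\gamma\in[7/t,8/t]$. The one-step probabilities are below, and with the remaining probability the class is unchanged.

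| From | A warning | To $\mathsf{pre}$ | To $\mathsf{post}$ |
|---|---|---|---|
| $\mathsf{pre}$ | $s$ | – | $0$ |
| $\mathsf{idle}$ | $s/2$ | $0$ | $s/2$ |
| $\mathsf{test}$ | $s/2$ | $(\theta-s)/2$ | $\theta/2$ |

Take $\lambda=1/s$, so that $\theta\lambda\ge7/(2\rho t)\ge7$. Define
$$
v(\mathsf{pre})=\frac\lambda3+\frac1{3\theta},\qquad v(\mathsf{idle})=\frac\lambda2,\qquad v(\mathsf{test})=\frac\lambda6+\frac2{3\theta},\qquad v(\mathsf{post})=0 .
$$
The mean of $v$ at a warning equals $v(\mathsf{pre})$. Form $G$ and $S$ as in Section 3, with $v$ in place of $V$. Substitution gives
$$
S=0,\quad G\ge\lambda/6\quad\text{on }\mathsf{pre}\text{ and }\mathsf{test};\qquad
G=0,\quad S\ge1/6\quad\text{on }\mathsf{idle}\text{ and }\mathsf{post}.
$$
The derivation of (16) applies to $v$ and to every almost surely finite rule. Other rules have infinite delay.

Let $\sigma$ stop at the first $w_2$ or $\star$. Its false alarm probability $p$ solves $p=\frac14+\frac14p$, so $p=1/3$. Both loss terms in (16) vanish for $\sigma$, so $D(\sigma)=1/(3\theta)$. By (16), any rule with $\mathrm{PFA}(\tau)\le1/3$ satisfies
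$$
D(\tau)\ge\frac1{3\theta}+E\sum_{k<\tau}S(\hat Z_k)+E\,G(\hat Z_\tau). \tag{17}
$$
In particular, $D^*(1/3)=1/(3\theta)\le t/21$.

(i) A threshold $h\ge1/2$ stops no later than the first warning, and has $\mathrm{PFA}\ge1/2$. A threshold $h<1/2$ waits for $\star$. Its delay is at least $1/(2s)=1/(4\rho)$, because the true warning is $w_2$ with probability $1/2$. To have $\mathrm{PFA}\le1/3$, a threshold of the second kind must be drawn with probability at least $1/3$.

For $c=2\rho$, both kinds have $J\ge1/2$, whereas $J(\sigma)\le1/3+1/21$.

(ii) Condition on the randomisation and on the time of the first warning. If $\tau$ stops before that warning, it loses at least $\lambda/6$ in (17). Otherwise there is a $j\in\{0,1,\dots,\infty\}$ such that $\tau$ stops $j$ steps after the warning if the posterior stays at $1/2$. This $j$ cannot depend on the type of the warning.

After $w_2$, the expected time spent in $\mathsf{idle}$ before $\tau$ is at least
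$$
\sum_{i<j}(1-s)^i\ge\tfrac12\min\{j,\lambda\}.
$$
After $w_1$, the rule stops in $\mathsf{test}$ with probability at least $(1-\theta)^j\ge e^{-2\theta j}$. The conditional loss is therefore at least
$$
\frac{\min\{j,\lambda\}}{24}+\frac{\lambda}{12}\,e^{-2\theta j}.
$$
If $j\ge\ln(\theta\lambda)/(4\theta)$, the first term is at least $\ln(\theta\lambda)/(96\theta)$. Otherwise the second is at least $\sqrt{\theta\lambda}/(12\theta)$, which exceeds that bound, as does $\lambda/6$. Finally, use $\theta\le8/t$ and $\theta\lambda\ge1/(\rho t)$. ∎

## 5. Discussion

Theorem 2 shows that the exact optimality asserted in [9, Theorem 1] fails, even for models with short memory. Theorem 1 shows what holds in its place. Under Assumption 1, everything in the filter beyond the path of the no-change posterior is worth only $O(t\log^2(2/\rho))$ samples.

For a fixed model, the excess delay of the confirmed rule stays bounded as $\alpha\to0$. The first-order theory for Shiryaev's rule [7], [8] leaves an error of $o(\log(1/\alpha))$, although it covers more general priors and observation models. Our bound is also uniform over models. Along any sequence of problems with $D^*(\alpha)/(t\ln^2(2/\rho))\to\infty$, the ratio of the achieved delay to the optimum tends to one. This covers weakening signals at a fixed false alarm level, provided the optimal delay grows that fast.

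The constants have not been optimised, and the parameters (1) are conservative. One logarithmic factor separates the upper and lower bounds. The proof uses the doubling of the stopping probability from one hit to the next, and we do not know whether a fixed number of consecutive hits gives the same guarantee. The state-dependent change priors suggested in [9] are not covered.
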